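\documentclass{article}

\usepackage[margin=1.4in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{\bf The Hill Estimator Without Extremes:\\ How Little Does the Limit Theorem Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zou, Davis and Samorodnitsky on the Hill estimator of a heavy-tailed sample whose largest values are missing. This estimator is exactly an average of increments of the ordinary Hill process, so the two-parameter theorem reduces to the case in which nothing is missing. In that case the random term is a random walk, and the bias converges path by path by dominated convergence. Neither a strong approximation nor a weighted approximation of the quantile process is used, and the required facts on regular variation are proved along the way. The theorem is obtained in full, including the almost sure expansion with a single Brownian motion.
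\end{abstract}

\section{Introduction}\label{sec:intro}

Heavy tails are commonly described by regular variation: the survival function $\bar F=1-F$ satisfies $\bar F(tx)/\bar F(t)\to x^{-\alpha}$ as $t\to\infty$, for every $x>0$ and some tail index $\alpha>0$. Given the order statistics $X_{(1)}\ge\dots\ge X_{(n)}$ of an independent and identically distributed (iid) sample from $F$, Hill \cite{Hill} proposed to estimate $\gamma=1/\alpha$ by
\begin{equation*}
H_n(k)=\frac1k\sum_{i=1}^k\log X_{(i)}-\log X_{(k+1)} .
\end{equation*}

Zou, Davis and Samorodnitsky \cite{ZDS} asked what happens when the top $\lfloor\delta k\rfloor$ observations are lost and the estimator is computed from the next $\lfloor\theta k\rfloor$. They called the result the Hill estimator without extremes (HEWE). Their main theorem expands it into a mean curve, a Gaussian term and a bias, uniformly in $(\theta,\delta)$, and leads to joint estimates of $\alpha$ and of the number of lost values.

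We prove this theorem from two observations. First, the HEWE is the image of the ordinary Hill process under one linear map, which does not depend on $n$ and is continuous for locally uniform convergence. The mean curve, the Gaussian term and the bias are the images of $x$, of a Brownian motion and of a power of $x$. Second, the bias of the ordinary Hill process is given exactly by an integral of a step function, and almost surely these step functions converge and have an integrable majorant. The only distributional limit theorem that remains to be used is Donsker's.

There is much related work. The functional limit of the ordinary Hill process is well known; see Mason and Turova \cite{MT}, Resnick and St\u{a}ric\u{a} \cite{RS}, Kaufmann and Reiss \cite{KR} and Drees et al.\ \cite{DHR}. The idea of deducing from it the limit of an average of Hill estimators appears in \cite{RS}. Weighted sums of log-spacings were studied by Cs\"org\H{o} et al.\ \cite{CDM} and, as processes indexed by the weights, by Lo and Deme \cite{LD}. Beirlant et al.\ \cite{BFGM} write a trimmed Hill statistic as such a sum, and \cite{ZDS} does so for the Pareto part of the HEWE. The splitting into a Pareto part and a remainder, with R\'enyi's representation applied to the former, is also standard. It is used in \cite{DHR,ZDS}, and by Bhattacharya et al.\ \cite{BKS} when $o(k)$ values are trimmed. We borrow these devices but quote none of these limit theorems. For later work on inference with missing extremes, see Xu et al.\ \cite{XDS} and Beirlant et al.\ \cite{BBMV}.

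Section \ref{sec:conv} states the theorem. Section \ref{sec:method} lists the classical results that we use and compares the argument with earlier ones. The proof is in the Appendix.

\section{Functional Convergence of HEWE}\label{sec:conv}

Throughout, $k=k_n$ is an intermediate sequence of integers: $k\to\infty$ and $k/n\to0$. Write $L_j=\log X_{(j)}$. So that all expressions are defined, put $L_j=0$ if $j>n$ or $X_{(j)}\le0$; this convention has no effect in the limit. For $(\theta,\delta)$ in $\Theta=(0,\infty)\times[0,\infty)$, the HEWE is
\begin{equation*}
H_{k,n}(\theta;\delta)=\frac1{\lfloor\theta k\rfloor}\sum_{i=1}^{\lfloor\theta k\rfloor}L_{\lfloor\delta k\rfloor+i}-L_{\lfloor\delta k\rfloor+\lfloor\theta k\rfloor+1}
\end{equation*}
if $\theta\ge1/k$, and $0$ otherwise.

Let $U(t)=F^{\leftarrow}(1-1/t)$. The hypotheses are those of \cite{ZDS}. The first is that, for some $\rho\le0$ and some positive or negative function $A$ tending to $0$,
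\begin{equation}\label{eq:second}
\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0,
\end{equation}
where the right side means $\log x$ if $\rho=0$. The second is that
\begin{equation}\label{eq:lambda}
\sqrt k\,A(n/k)\to\lambda\in\mathbb R .
\end{equation}
The mean and bias curves are given, for $\delta>0$, by
\begin{equation*}
g_\delta(\theta)=1-\frac\delta\theta\log\Big(1+\frac\theta\delta\Big),\qquad
b_{\delta,\rho}(\theta)=\frac{1+\rho\theta/\delta-(1+\theta/\delta)^\rho}{(\theta/\delta)(1-\rho)\rho\,(\delta+\theta)^\rho},
\end{equation*}
and by $g_0(\theta)=1$ and $b_{0,\rho}(\theta)=\theta^{-\rho}/(1-\rho)$. At $\rho=0$ the bias curve is defined by continuity, which gives $b_{\delta,0}=g_\delta$.

\begin{theorem}[Zou, Davis and Samorodnitsky \cite{ZDS}]\label{thm:main}
\normalfont
Suppose that Eq.~\ref{eq:second} and Eq.~\ref{eq:lambda} hold.\\
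\textbf{(a)} One can construct, on a common probability space, versions of the fields $H_{k,n}$ and a standard Brownian motion $W$ such that, almost surely and uniformly on compact subsets of $\Theta$,
\begin{equation*}
H_{k,n}(\theta;\delta)=\gamma g_\delta(\theta)+\frac{\gamma}{\sqrt k}\,G_\delta(\theta)+A\Big(\frac nk\Big)b_{\delta,\rho}(\theta)+o\Big(\frac1{\sqrt k}\Big),
\end{equation*}
where $G$ is the continuous version of the field
\begin{equation*}
G_\delta(\theta)=\frac1\theta\int_\delta^{\delta+\theta}\Big(1-\frac\delta x\Big)\,dW(x).
\end{equation*}
\textbf{(b)} For each $\delta\ge0$,
\begin{equation*}
\sqrt k\big(H_{k,n}(\cdot;\delta)-\gamma g_\delta\big)-\lambda b_{\delta,\rho}\stackrel d\to\gamma G_\delta\qquad\text{in }D(0,\infty).
\end{equation*}
The process $G_\delta$ is centered Gaussian and, with $\tau=\theta_1\wedge\theta_2$,
\begin{equation*}
\text{Cov}\big(G_\delta(\theta_1),G_\delta(\theta_2)\big)=
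\begin{cases}
\dfrac1{\theta_1\theta_2}\Big[\tau-2\delta\log\Big(1+\dfrac\tau\delta\Big)+\dfrac{\delta\tau}{\delta+\tau}\Big],&\delta>0,\\[2ex]
\dfrac1{\theta_1\vee\theta_2},&\delta=0 .
\end{cases}
\end{equation*}
\end{theorem}

\begin{remark}
\normalfont
The proof also covers the two extensions noted in \cite{ZDS}. The convergence in (b) holds for the whole field in $D(\Theta)$, with the covariance in Eq.~\ref{eq:cov}, and for Pareto samples the theorem holds with no bias term. In addition, (a) holds without Eq.~\ref{eq:lambda} if the error is written as $o(k^{-1/2}+|A(n/k)|)$.
\end{remark}

\begin{remark}
\normalfont
In (a), the $n$th version has the law of the whole field $H_{k,n}$, and $W$ does not depend on $n$. The joint law over different $n$ cannot also be preserved. Indeed, along one infinite iid sequence, $\limsup_n\sqrt k\,(H_n(k)-\gamma)$ is almost surely constant by the Hewitt--Savage zero-one law, so it cannot equal $\gamma W(1)+\lambda/(1-\rho)$.
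\end{remark}

\section{Method of Proof}\label{sec:method}

\subsection{Classical Results Used}

Let $E_1,E_2,\dots$ be iid standard exponential variables. We give $D[0,\infty)$ the $J_1$ topology. It is then a Polish space, in which convergence to a continuous function is the same as locally uniform convergence \cite[Section 16]{Bill}. Apart from basic measure theory and the elementary properties of Wiener integrals, we use four results.
\begin{description}
\item[R\'enyi's representation \cite{Renyi}.] The vector $(\sum_{i=j}^nE_i/i)_{1\le j\le n}$ has the law of $E_1,\dots,E_n$ arranged in decreasing order.
\item[Kolmogorov's series theorem.] A series of independent centered random variables with summable variances converges almost surely.
\item[Donsker's theorem \cite{Bill}.] As $k\to\infty$, the process $k^{-1/2}\sum_{j\le kx}(E_j-1)$, $x\ge0$, converges in distribution in $D[0,\infty)$ to a standard Brownian motion.
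\item[Skorokhod's representation \cite{Bill}.] If $Y_n\stackrel d\to Y$ in a Polish space, then there are $Y_n'\stackrel d=Y_n$ and $Y'\stackrel d=Y$ on one probability space with $Y_n'\to Y'$ almost surely.
\end{description}

\subsection{Comparison with Earlier Arguments}

We know of two other routes to Theorem \ref{thm:main}. The proof in \cite{ZDS} uses the Koml\'os--Major--Tusn\'ady approximation \cite{KMT} and uniform second-order estimates taken from \cite{DHR}, and it approximates weighted sums by integrals uniformly in two parameters. Alternatively, one can integrate the weighted approximation of the tail quantile process due to Drees \cite{Drees}; see \cite[Theorem 2.4.8]{dHF}. That deduction is brief, but the work then lies in the quoted theorem, which rests on a weighted Gaussian approximation of the uniform quantile process and on a uniform second-order inequality.

The present proof needs less at each of these points. The second parameter is removed by an exact identity, Eq.~\ref{eq:identity}, whose averaging form has no singularity at $\delta=0$. The largest order statistics need only a crude growth bound, because they are handled by dominated convergence. Finally, the random walk enters through a map that is bounded in the unweighted supremum norm, so its convergence is required with no rate and no weight.

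\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}

Write $a_n=A(n/k)$ and $\beta_\rho(x)=x^{1-\rho}/(1-\rho)$, so that $\beta_0(x)=x$.

\paragraph{Step 1. Reduction to the ordinary Hill process.}
For $f\in D[0,\infty)$ and $(\theta,\delta)\in\Theta$, define
\begin{equation*}
\Psi f(\theta,\delta)=\frac1\theta\int_0^1\Big[f(\delta+\theta)-f\Big(\frac\delta v\wedge(\delta+\theta)\Big)\Big]dv .
\end{equation*}
The map $\Psi$ is linear. From the definition and bounded convergence,
\begin{equation}\label{eq:bounded}
|\Psi f(\theta,\delta)|\le\frac2\theta\sup_{[0,\delta+\theta]}|f|,\qquad\text{and $\Psi f$ is continuous on $\Theta$ if $f$ is continuous.}
\end{equation}
If $\delta=0$, then $\theta\Psi f=f(\theta)-f(0)$. If $\delta>0$, the substitution $x=\delta/v$ gives $\theta\Psi f=\frac\theta{\delta+\theta}f(\delta+\theta)-\int_\delta^{\delta+\theta}f(x)\,\delta x^{-2}dx$. In both cases, by integration by parts,
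\begin{equation}\label{eq:parts}
\Psi f(\theta,\delta)=\frac1\theta\int_{(\delta,\delta+\theta]}\Big(1-\frac\delta x\Big)df(x)
\end{equation}
when $f$ has locally bounded variation, and almost surely when $f$ is a Brownian motion. Hence
\begin{equation}\label{eq:images}
\Psi\beta_0(\theta,\delta)=g_\delta(\theta),\qquad \Psi W(\theta,\delta)=G_\delta(\theta),\qquad\Psi\beta_\rho(\theta,\delta)=b_{\delta,\rho}(\theta).
\end{equation}
For $\rho<0$, the last of these is the computation
\begin{equation*}
\int_\delta^{\delta+\theta}\Big(1-\frac\delta x\Big)x^{-\rho}dx=\frac{(\delta+\rho\theta)(\delta+\theta)^{-\rho}-\delta^{1-\rho}}{\rho(1-\rho)}=\theta\,b_{\delta,\rho}(\theta).
\end{equation*}

For any numbers $L_j$ and integers $d\ge0$, $m\ge1$, telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{j=d+1}^{d+m}(L_j-L_{d+m+1})=\sum_{j=d+1}^{d+m}\Big(1-\frac dj\Big)\,j(L_j-L_{j+1}).
\end{equation}
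Let
\begin{equation*}
T_n(x)=\frac1k\sum_{1\le j\le kx}j(L_j-L_{j+1}),\qquad x\ge0 .
\end{equation*}
This is the ordinary Hill process in cumulative form, since $T_n(m/k)=(m/k)H_n(m)$. Put $\theta_n=\lfloor\theta k\rfloor/k$ and $\delta_n=\lfloor\delta k\rfloor/k$. Comparing Eq.~\ref{eq:parts} with Eq.~\ref{eq:telescope} for $d=k\delta_n$ and $m=k\theta_n$, we get the exact identity
\begin{equation}\label{eq:identity}
H_{k,n}(\theta;\delta)=\Psi T_n(\theta_n,\delta_n),\qquad\theta\ge1/k,\ \delta\ge0 .
\end{equation}

\paragraph{Step 2. The second-order condition.}
For $t$ and $t+s$ large, let
\begin{equation*}
r(t)=\log U(e^t)-\gamma t,\qquad h_t(s)=\frac{r(t+s)-r(t)}{A(e^t)},\qquad c_t(s)=\frac{A(e^{t+s})}{A(e^t)}>0 .
\end{equation*}
Eq.~\ref{eq:second} says that $h_t(s)\to h(s):=\int_0^se^{\rho u}du$ for each real $s$ as $t\to\infty$. We show that, for some $C$ and $t_0$,
\begin{equation}\label{eq:uniform}
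h_t\to h\text{ locally uniformly on }\mathbb R,\qquad|h_t(s)|\le Ce^{s/2}\quad(s\ge0,\ t\ge t_0).
\end{equation}
These are the classical uniform convergence theorem and a Potter-type bound \cite[Chapters 1 and 3]{BGT}. For completeness we include a variant of the usual argument, based on the identities
\begin{equation}\label{eq:cocycle}
h_t(s+u)=h_t(s)+c_t(s)h_{t+s}(u),\qquad h(s+u)=h(s)+e^{\rho s}h(u).
\end{equation}

Let $t_i\to\infty$ and $s_i\to s$. The functions $h_{t_i}-h$ are measurable, as $U$ is monotone. They tend to $0$ pointwise, hence in Lebesgue measure on bounded intervals. By translation invariance, $u\mapsto(h_{t_i}-h)(s_i+u)$ tends to $0$ in measure on $[0,1]$. So along a subsequence, for almost every $u\in[0,1]$,
\begin{equation*}
h_{t_i}(s_i)+c_{t_i}(s_i)\,h_{t_i+s_i}(u)\to h(s)+e^{\rho s}h(u).
\end{equation*}
Here $h_{t_i+s_i}(u)\to h(u)$, and $h$ is strictly increasing. Subtracting this relation at two values of $u$ gives $c_{t_i}(s_i)\to e^{\rho s}$, and then $h_{t_i}(s_i)\to h(s)$, along the subsequence. Since $(t_i)$ and $(s_i)$ were arbitrary, $c_t(s)\to e^{\rho s}$ and $h_t(s)\to h(s)$ locally uniformly in $s$.

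As $\rho\le0$, we can now choose $t_0$ so that $\sup_{[0,1]}|h_t|\le2$ and $c_t(1)\le e^{1/2}$ for $t\ge t_0$. Let $\mu_j=\sup\{|h_t(s)|:t\ge t_0,\ 0\le s\le j\}$. Then $\mu_0=0$, and Eq.~\ref{eq:cocycle} with $s=1$ gives $\mu_{j+1}\le2+e^{1/2}\mu_j$. Thus $\mu_j=O(e^{j/2})$, and Eq.~\ref{eq:uniform} is proved.

\paragraph{Step 3. The ordinary Hill process.}
By R\'enyi's representation we may take, for each $n$,
\begin{equation*}
X_{(j)}=U(e^{Z_j}),\qquad Z_j=Z_{j,n}=\sum_{i=j}^nE_i/i,\qquad1\le j\le n .
\end{equation*}
Put $W_n(x)=k^{-1/2}\big(\sum_{j\le kx}E_j-kx\big)$, and define $B_n\in D[0,\infty)$ by
\begin{equation}\label{eq:split}
T_n=\gamma\beta_0+\frac\gamma{\sqrt k}W_n+a_nB_n .
\end{equation}
We claim that, almost surely, $B_n\to\beta_\rho$ locally uniformly on $[0,\infty)$.

The series $\sum_i(E_i-1)/i$ converges almost surely by Kolmogorov's theorem, and therefore so does the sequence $\eta_j=\log j-\sum_{i<j}E_i/i$. Fix an outcome for which it converges, and fix $M>0$. Below, $n$ is large, $0<x\le M$, and the constants $C$ may depend on the outcome and on $M$, but not on $n$ or $x$. With $t_n=\log(n/k)$ and $j(x)=\lfloor kx\rfloor+1$,
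\begin{equation*}
z_n(x):=Z_{j(x)}-t_n=\log\frac k{j(x)}+\eta_{j(x)}-\eta_{n+1}+\log\frac{n+1}n .
\end{equation*}
Since $kx<j(x)\le kx+1$, we have $z_n(x)\to-\log x$ locally uniformly on $(0,M]$, and $-C\le z_n(x)\le C-\log x$. By Eq.~\ref{eq:uniform}, the step functions $q_n(x)=h_{t_n}(z_n(x))$ therefore satisfy
\begin{equation}\label{eq:dominated}
q_n(x)\to q(x):=h(-\log x)\text{ locally uniformly on }(0,M],\qquad|q_n(x)|\le Cx^{-1/2}.
\end{equation}
(For the bound, use the first part of Eq.~\ref{eq:uniform} where $z_n(x)<0$, and the second part elsewhere.)

As $Z_{j(M)}\to\infty$, we have $L_j=\gamma Z_j+r(Z_j)$ for all $j\le j(M)$. Since $j(Z_j-Z_{j+1})=E_j$, the terms $\gamma Z_j$ contribute exactly $\gamma\beta_0+\gamma W_n/\sqrt k$ to $T_n$ on $[0,M]$. Apply Eq.~\ref{eq:telescope} with $d=0$ to the terms $r(Z_j)$, and note that $q_n=(r(Z_j)-r(t_n))/a_n$ on $[(j-1)/k,j/k)$. This gives
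\begin{equation*}
B_n(x)=\frac1{ka_n}\sum_{1\le j\le kx}\big(r(Z_j)-r(Z_{j(x)})\big)=\int_0^xq_n(u)\,du-xq_n(x).
\end{equation*}
By Eq.~\ref{eq:dominated}, both terms on the right converge uniformly on $(0,M]$. The first does so by dominated convergence. The second converges uniformly on each $[\varepsilon,M]$ and is at most $C\varepsilon^{1/2}$ in absolute value on $(0,\varepsilon]$. The limit is
\begin{equation*}
\int_0^xq(u)\,du-xq(x)=-\int_0^xuq'(u)\,du=\int_0^xu^{-\rho}du=\beta_\rho(x).
\end{equation*}
Since $B_n(0)=0$, the claim follows.

\paragraph{Step 4. Conclusion.}
The process $W_n$ differs from the one in Donsker's theorem by at most $k^{-1/2}$, and the limit of $B_n$ is deterministic. Hence $(W_n,B_n)\stackrel d\to(W,\beta_\rho)$ in $D[0,\infty)^2$, with $W$ a standard Brownian motion. By Skorokhod's representation, pass to copies, denoted by the same letters, for which almost surely $W_n\to W$ and $B_n\to\beta_\rho$ locally uniformly. Applied to these copies, Eq.~\ref{eq:split} and Eq.~\ref{eq:identity} define versions of the fields $H_{k,n}$, which vanish for $\theta<1/k$ and otherwise equal
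\begin{equation*}
H_{k,n}(\theta;\delta)=\gamma g_{\delta_n}(\theta_n)+\frac\gamma{\sqrt k}\Psi W_n(\theta_n,\delta_n)+a_n\Psi B_n(\theta_n,\delta_n).
\end{equation*}

Let $(\theta,\delta)$ range over a compact subset of $\Theta$. For large $n$, the points $(\theta,\delta)$ and $(\theta_n,\delta_n)$ lie in a fixed compact rectangle $K\subset\Theta$, and their coordinates differ by at most $1/k$. By Eq.~\ref{eq:bounded}, $\Psi W_n$ and $\Psi B_n$ converge uniformly on $K$ to the uniformly continuous functions $\Psi W$ and $\Psi\beta_\rho$. Moreover,
\begin{equation*}
g_\delta(\theta)=1-\theta^{-1}\delta\log(\delta+\theta)+\theta^{-1}\delta\log\delta\qquad(0\log0=0)
\end{equation*}
is H\"older continuous of order $3/4$ on $K$, because $\delta\log\delta$ is. So $g_{\delta_n}(\theta_n)=g_\delta(\theta)+O(k^{-3/4})$. In view of Eq.~\ref{eq:images}, almost surely and uniformly on compact subsets of $\Theta$,
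\begin{equation*}
H_{k,n}(\theta;\delta)=\gamma g_\delta(\theta)+\frac\gamma{\sqrt k}G_\delta(\theta)+a_nb_{\delta,\rho}(\theta)+o\big(k^{-1/2}+|a_n|\big).
\end{equation*}
Eq.~\ref{eq:lambda} gives $a_n=O(k^{-1/2})$, which proves Part \textbf{(a)}. For a Pareto sample $r\equiv0$, so Step 2 and the term $a_nB_n$ drop out, and the same argument applies to $W_n$ alone.

By Part \textbf{(a)} and Eq.~\ref{eq:lambda}, the versions of $\sqrt k\,(H_{k,n}(\theta;\delta)-\gamma g_\delta(\theta))-\lambda b_{\delta,\rho}(\theta)$ converge almost surely to $\gamma G_\delta(\theta)$, locally uniformly on $\Theta$. This implies convergence in distribution in $D(\Theta)$ and, for each fixed $\delta$, in $D(0,\infty)$. The field $G$ consists of Wiener integrals, so it is centered Gaussian. With $x_0=\delta_1\vee\delta_2$ and $x_1=(\delta_1+\theta_1)\wedge(\delta_2+\theta_2)$, its covariance is
\begin{equation}\label{eq:cov}
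\text{Cov}\big(G_{\delta_1}(\theta_1),G_{\delta_2}(\theta_2)\big)=\frac1{\theta_1\theta_2}\int_{x_0}^{x_1}\Big(1-\frac{\delta_1}x\Big)\Big(1-\frac{\delta_2}x\Big)dx
\end{equation}
if $x_0<x_1$, and $0$ otherwise. The integral equals $x_1$ if $x_0=0$, and
\begin{equation*}
x_1-x_0-(\delta_1+\delta_2)\log\frac{x_1}{x_0}+\delta_1\delta_2\Big(\frac1{x_0}-\frac1{x_1}\Big)
\end{equation*}
if $x_0>0$. Taking $\delta_1=\delta_2=\delta$ completes the proof of Part \textbf{(b)}. \qed

\begin{thebibliography}{99}

\bibitem{BBMV} Beirlant, J., Bladt, M., Maribe, G., and Verster, A. (2023). Estimation of tail parameters with missing largest observations. \emph{Electronic Journal of Statistics}, 17(2):3728--3761.

\bibitem{BFGM} Beirlant, J., Fraga Alves, I., Gomes, I., and Meerschaert, M.~M. (2014). Extreme value statistics for truncated Pareto-type distributions. arXiv:1410.4097.

\bibitem{BKS} Bhattacharya, S., Kallitsis, M., and Stoev, S. (2018). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. arXiv:1808.07704.

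\bibitem{Bill} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edition. Wiley.

\bibitem{BGT} Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem{CDM} Cs\"org\H{o}, S., Deheuvels, P., and Mason, D. (1985). Kernel estimates of the tail index of a distribution. \emph{The Annals of Statistics}, 13(3):1050--1077.

\bibitem{dHF} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem{Drees} Drees, H. (1998). On smooth statistical tail functionals. \emph{Scandinavian Journal of Statistics}, 25(1):187--210.

\bibitem{DHR} Drees, H., de Haan, L., and Resnick, S. (2000). How to make a Hill plot. \emph{The Annals of Statistics}, 28(1):254--274.

\bibitem{Hill} Hill, B.~M. (1975). A simple general approach to inference about the tail of a distribution. \emph{The Annals of Statistics}, 3(5):1163--1174.

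\bibitem{KR} Kaufmann, E. and Reiss, R.-D. (1998). Approximation of the Hill estimator process. \emph{Statistics \& Probability Letters}, 39:347--354.

\bibitem{KMT} Koml\'os, J., Major, P., and Tusn\'ady, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF. I, II. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 32:111--131 and 34:33--58.

\bibitem{LD} Lo, G.~S. and Deme, E.~H. (2011). A functional generalized Hill process and applications. arXiv:1111.3988.

\bibitem{MT} Mason, D.~M. and Turova, T.~S. (1994). Weak convergence of the Hill estimator process. In \emph{Extreme Value Theory and Applications}. Kluwer.

\bibitem{Renyi} R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4:191--231.

\bibitem{RS} Resnick, S. and St\u{a}ric\u{a}, C. (1997). Smoothing the Hill estimator. \emph{Advances in Applied Probability}, 29(1):271--293.

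\bibitem{XDS} Xu, H., Davis, R., and Samorodnitsky, G. (2022). Handling missing extremes in tail estimation. \emph{Extremes}, 25:199--227.

\bibitem{ZDS} Zou, J., Davis, R.~A., and Samorodnitsky, G. (2017). Extreme value analysis without the largest values: what can be done? arXiv:1712.07381.

\end{thebibliography}

\end{document}
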